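\documentclass[12pt]{amsproc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb R}
\title{Debreu's theorem for several utility functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We ask whether a continuous order that is represented by $d$ utility functions is represented by $d$ continuous ones. We consider regular orders, meaning strict orders that are open, locally nonsatiated in both directions, and compatible with their closure. On any space where Debreu's theorem holds, the answer is yes for $d\le2$. On the plane it is no for $d=3$. Our main theorem is that for $d=6$ no finite number of continuous utilities need suffice. We construct six strictly increasing, strictly quasiconcave utilities over two goods whose strict Pareto order is open and whose weak Pareto order is closed, such that neither order is represented by finitely many continuous functions. On a second countable, locally compact Hausdorff space, we show that countably many continuous utilities suffice for every regular order with $d$ finite.
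\end{abstract}
\maketitle

\section{Embeddings of orders of finite dimension}

By an \textit{order} on a topological space $X$ we mean an asymmetric and transitive relation $\prec$. As in Nishimura and Ok~\cite{no} and Carr~\cite{carr}, we consider families $\mathcal V=\{v_i\}_{i\in I}$ of real functions on $X$ such that
\begin{align}\label{strict}
x\prec y\quad\iff\quad v(x)<v(y)\ \text{ for all }v\in\mathcal V.
\end{align}
We call such a family an \textit{embedding} of $\prec$ in $\R^I$. Its members may be read as the criteria of one agent or as the utilities of a group.

Debreu's theorem~\cite{debreu} implies that an open order which embeds in $\R$ also embeds there continuously. Our subject is the corresponding statement for $\R^d$. If a group's unanimous ranking is continuous, is it also the ranking of an equally large group of continuous agents, or at least of some finite group of them?

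\begin{define}
A \textit{weak order} is an asymmetric relation $L$ such that $xLz$ implies $xLy$ or $yLz$ for every $y$. The \textit{dimension} $d(\prec)$ is the least number of weak orders whose intersection is $\prec$.\footnote{For finite values other than $1$ this is the dimension of Dushnik and Miller~\cite{dm}, who use linear orders. Given $n\ge2$ weak orders, break the ties of each lexicographically by the reverses of the others. Break the remaining ties by a fixed linear order in the first and by its reverse in the rest. The intersection is unchanged.} The \textit{continuous dimension} $d_c(\prec)$ is the least cardinality of a continuous embedding, if there is one.
\end{define}

Clearly $d\le d_c$. We compare the two on the following class of orders.

\begin{define}
Let $\preceq$ denote the closure of $\prec$ in $X\times X$. The order $\prec$ is \textit{regular} if
\begin{enumerate}[(R1)]
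\item it is open in $X\times X$;
\item every neighborhood of every $x$ contains points $x',x''$ with $x'\prec x\prec x''$;
\item each of $x\preceq y\prec z$ and $x\prec y\preceq z$ implies $x\prec z$.
\end{enumerate}
\end{define}

Condition (R1) is necessary for a finite continuous embedding, and (R3) is necessary for any continuous embedding. Condition (R2) is local nonsatiation, and it holds for monotone preferences on open subsets of $\R^n$. For regular orders we prove the following.
\begin{itemize}
\item If $d\le2$ and Debreu's theorem holds on $X$, then $d_c=d$ (Theorem~\ref{two}).
\item If $d$ is finite and $X$ is second countable, locally compact and Hausdorff, then $d_c\le\aleph_0$ (Theorem~\ref{countable}).
\item There is a monotone, convex preference over two goods with $d\le6$ and $d_c=\aleph_0$ (Theorem~\ref{main}, the main theorem).
\item There is a monotone preference on $\R^2$ with $d=3$ and $d_c=4$ (Theorem~\ref{three}).
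\end{itemize}

Finite representations of incomplete preferences are studied by Ok~\cite{ok02} and by Evren and Ok~\cite{evren}. For recent work without continuity see \cite{candeal24,hack,ok26}. The case of two agents has been characterized under various hypotheses by Sprumont~\cite{sprumont}, Knoblauch~\cite{knoblauch} and Candeal~\cite{candeal23}. Knoblauch in particular raises Debreu's question for Pareto representations and characterizes, in dimension two, those that can be given continuous coordinates. With no bound on the number of functions, the basic existence theorem is Levin's~\cite{levin}.

The equality $d_c=d$ is asserted in general in \cite[Corollary 2]{carr}. The argument there replaces each weak order by its interior and claims that the interior is again a weak order. That claim is not correct, and we use no result of \cite{carr}.\footnote{Theorem 1 of \cite{carr} is also affected, since it omits (R3). On $[-1,1]$, the open order ``$x<y$ and $x\neq0$'' has $0\preceq\frac12\prec1$ and $0\not\prec1$, so it has no continuous embedding.} We do take from it the idea of passing to interiors.

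If $\prec$ is regular, then $\preceq$ is a preorder. It is reflexive by (R2). If $x\preceq y\preceq z$, then (R3) gives $x'\prec z$ for all $x'\prec x$, and so $x\preceq z$. Moreover, every continuous embedding $\mathcal V$ of $\prec$ is a multi-utility representation of $\preceq$, that is,
\begin{align}\label{weak}
x\preceq y\quad\iff\quad v(x)\le v(y)\ \text{ for all }v\in\mathcal V.
\end{align}
The forward implication is continuity. For the reverse, the right side gives $x\prec y'$ for all $y'\succ y$.

\begin{lem}\label{interior}
Let $\prec$ be a regular order which is the intersection of weak orders $L_1,\dots,L_d$, and let $<_i$ be the interior of $L_i$. Then
\begin{enumerate}[(a)]
\item each $<_i$ is an open order, and their intersection is $\prec$;
\item $x\preceq y$ if and only if there is no $i$ with $y<_ix$;
\item $w\preceq x<_iy\preceq z$ implies $w<_iz$.
\end{enumerate}
\end{lem}

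\begin{proof}
We first observe that
\begin{align}\label{witness}
x<_iy\quad\iff\quad x\prec x'\mathrel{L_i}y'\prec y\ \text{ for some }x',y'.
\end{align}
The forward implication follows from (R2). Conversely, $\{(a,b):a\prec x',\ y'\prec b\}$ is an open subset of $L_i$ containing $(x,y)$. Now \eqref{witness} shows that $<_i$ is transitive, and together with (R3) it gives (c). Since $\prec$ is open, $<_i$ lies between $\prec$ and $L_i$. This completes (a).

The set $\{(x,y):y<_ix\}$ is open and disjoint from $\prec$, so it is disjoint from $\preceq$. Conversely, suppose $x\not\preceq y$. By (R2) we can choose $x''\prec x'\prec x$ and $y'\succ y$ with $x''\not\prec y'$. Then $x''L_iy'$ fails for some $i$. As $x''L_ix'$, we get $y'L_ix'$, and \eqref{witness} gives $y<_ix$.
\end{proof}

Following \cite{carr}, we call $X$ a \textit{Debreu space} if every open weak order on $X$ embeds continuously in $\R$. This includes the second countable spaces~\cite{debreu} and the connected separable spaces~\cite{eilenberg}.

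\begin{thm}\label{two}
If $\prec$ is a regular order on a Debreu space and $d(\prec)\le2$, then $d_c(\prec)=d(\prec)$.
\end{thm}

\begin{proof}
For $d=1$ this is the definition. For $d=2$ it suffices to show that $<_1$ and $<_2$ are weak orders, and by symmetry we treat $<_1$. Suppose that $x<_1z$ and $x\not<_1y$. We must show that $y<_1z$.

If $x\not<_2y$, then $y\preceq x$ by Lemma~\ref{interior}(b), and $y<_1z$ by (c). If $x<_2y$, choose $x'\succ x$ so close to $x$ that $x'<_2y$ and $x'<_1z$. We cannot have $x'\preceq y$, since this would give $x\prec y$. Hence $y<_ix'$ for some $i$, and $i\ne2$ by asymmetry. Thus $y<_1x'<_1z$.
\end{proof}

An order is an intersection of two linear orders exactly when its incomparability graph has a transitive orientation~\cite{dm}. We therefore obtain a criterion stated in terms of the order and the topology alone.

\begin{cor}
An order satisfying (R2) on a Debreu space embeds continuously in $\R^2$ if and only if it satisfies (R1) and (R3) and its incomparability graph has a transitive orientation.
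\end{cor}

In higher dimensions the interiors need not be weak orders, but a local form of the argument survives. We use the following theorem, which is also stated in \cite[Theorem 3]{minguzzi}.

\begin{lem}[Levin \cite{levin}]\label{levin}
Let $R$ be a closed preorder on a second countable, locally compact Hausdorff space. There is a continuous function $u$ such that $xRy$ implies $u(x)\le u(y)$, with strict inequality unless also $yRx$.
\end{lem}

\begin{thm}\label{countable}
If $\prec$ is a regular order of finite dimension on a second countable, locally compact Hausdorff space, then $d_c(\prec)\le\aleph_0$.
\end{thm}

\begin{proof}
In the notation of Lemma~\ref{interior}, put $T(a,b)=\{i:a\not<_ib\}$. This set is nonempty exactly when $a\not\prec b$, and $T(a',b')\subset T(a,b)$ for all $(a',b')$ near $(a,b)$. Fix a countable base of open sets with compact closures. Consider the triples $(A,B,T)$ in which $A$ and $B$ are closures of basic sets, $T\neq\emptyset$, and $T(a,b)\subset T$ throughout $A\times B$. Each triple determines a compact set
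\begin{align*}
K=\{(a,b)\in A\times B:T(a,b)=T\},
\end{align*}
and these countably many sets cover the complement of $\prec$. So it suffices to find, for each $K$, a continuous $u$ that is strictly increasing for $\prec$ and satisfies $u(b)\le u(a)$ for all $(a,b)\in K$.

We claim that
\begin{align}\label{shortcut}
T(a,b)\subset T,\quad(a_0,b_0)\in K,\quad a\preceq b_0,\quad a_0\preceq b\quad\implies\quad a\preceq b.
\end{align}
Otherwise $b<_ia$ for some $i$, and $i\in T$ by asymmetry. Then $a_0\preceq b<_ia\preceq b_0$ gives $a_0<_ib_0$, contrary to $(a_0,b_0)\in K$.

Write $xRy$ if $x\preceq y$, or if there are $(a_1,b_1),\dots,(a_k,b_k)\in K$ with
\begin{align*}
x\preceq b_1,\quad a_1\preceq b_2,\quad\dots,\quad a_{k-1}\preceq b_k,\quad a_k\preceq y.
\end{align*}
This is a preorder, and $bRa$ for $(a,b)\in K$. If $k\ge3$, then \eqref{shortcut} gives $a_1\preceq b_3$ and the second pair can be deleted. Hence $k\le2$ always suffices, and $R$ is closed because $K$ is compact.

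By Lemma~\ref{levin}, it remains to show that $x\prec y$ excludes $yRx$. It excludes $y\preceq x$ by (R3). A chain from $y$ to $x$ with $k\le2$ gives $a_k\prec b_1$, which is impossible if $k=1$. If $k=2$, choose $a\succ a_2$ so close to $a_2$ that $a\prec b_1$ and $T(a,b_2)\subset T$. Since $a_1\preceq b_2$, \eqref{shortcut} gives $a\preceq b_2$. Then $a_2\prec b_2$, a contradiction.
\end{proof}

\section{Nonexistence of a finite embedding}

We now show that the bound in Theorem~\ref{countable} is attained. Five of our utilities will be smooth. The sixth will be described by a family of indifference surfaces which may touch but never cross, like the branching foliations of Burago and Ivanov~\cite{bi}. This utility jumps where the surfaces touch. Condition (S3) below will keep the jumps from being visible in the Pareto order.

We order $\R^4$ coordinatewise. A function $f:\R^4\to\R$ \textit{decreases at} $h$ if $f(h'')\le f(h)\le f(h')$ whenever $h'\le h\le h''$. It is \textit{decreasing} if it decreases at every point. We write $\|f\|$ for the supremum of the absolute values of its partial derivatives of orders one and two.

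\begin{define}
Let $a<b$ be real. A \textit{sweep} from $a$ to $b$ is a family of smooth functions $\Phi_\lambda:\R^4\to\R$, indexed by a compact interval, with the following properties.
\begin{enumerate}[(S1)]
\item $\Phi_\lambda(h)$ is continuous in $(\lambda,h)$ and nondecreasing in $\lambda$. The first and last functions are the constants $a$ and $b$.
\item $\sup_\lambda\|\Phi_\lambda\|<\infty$.
\item $\Phi_\lambda$ decreases at $h$ whenever $\Phi$ \textit{stalls} at $(\lambda,h)$, by which we mean that $\mu\mapsto\Phi_\mu(h)$ is constant on a nondegenerate interval containing $\lambda$.
\end{enumerate}
For $a<t<b$ we put $v_\Phi(h,t)=\max\{\lambda:\Phi_\lambda(h)\le t\}$. Let $\Sigma\subset\R^4$ be finite. Continuous functions $u_1,\dots,u_n$ on $\Sigma\times(a,b)$ \textit{imitate} $\Phi$ on $\Sigma$ if, for all $h\le h'$ in $\Sigma$ and all $t\in(a,b)$,
\begin{align*}
v_\Phi(h,t)\le v_\Phi(h',t)\quad\iff\quad u_k(h,t)\le u_k(h',t)\ \text{ for all }k.
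\end{align*}
\end{define}

These notions are preserved by increasing affine changes of $\lambda$ and of $t$, which we call \textit{rescalings}. Our aim is to build sweeps that can only be imitated by many functions.

\begin{lem}\label{cutoff}
Let $S,T\subset\R^4$ be finite, and suppose that $\alpha\not\le\beta$ for all $\alpha\in T$ and $\beta\in S$. There is a smooth decreasing $\chi:\R^4\to[0,1]$ with $\|\chi\|<\infty$ such that $\chi(h)=1$ if $h\le\beta$ for some $\beta\in S$, and $\chi(h)=0$ if $h\ge\alpha$ for some $\alpha\in T$.
\end{lem}

\begin{proof}
Choose $\eta>0$ such that every pair $(\alpha,\beta)\in T\times S$ has $\alpha_i-\beta_i\ge\eta$ for some $i$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\eta,\infty)$. Take $\chi(h)=1-\prod_{\beta\in S}\big(1-\prod_i\zeta(h_i-\beta_i)\big)$.
\end{proof}

\begin{define}
A \textit{box} is a tuple $g=(a,\pi,b;a',\pi',b')$ of reals with $a<\pi<b$ and $a'<\pi'<b'$. Its \textit{corners} are the points
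\begin{align*}
\alpha(g)=(\pi,-\pi,a',-b')\ \le\ \beta(g)=(b,-a,\pi',-\pi')
\end{align*}
of $\R^4$. We write $g_1\to g_2$ if $\alpha(g_1)\le\beta(g_2)$, that is, if
\begin{align}\label{arrow}
\pi_1\in[a_2,b_2]\quad\text{and}\quad\pi_2'\in[a_1',b_1'].
\end{align}
A \textit{copy} of a set of boxes is obtained by applying one increasing bijection of $\R$ to all unprimed entries and another to all primed entries.
\end{define}

Passing to a copy preserves both $\to$ and its negation. We use the product Ramsey theorem~\cite[\S5.1]{grs} in the following form. Given $\ell$ and $s$, there is an $N$ such that every $s$-coloring of the ordered pairs of $3$-element subsets of $\{1,\dots,N\}$ is constant on $\binom A3\times\binom{A'}3$ for some $\ell$-element sets $A,A'$. Consequently, for any finite set $\mathcal G$ of boxes and $N$ large, every $s$-coloring of the boxes with entries in $\{1,\dots,N\}$ has a monochromatic copy of $\mathcal G$.

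The recursion in the next proof is modeled on constructions of graphs of large chromatic number, in particular Tutte's~\cite{descartes} and its version for boxes by Davies~\cite{davies}. Intervals with a marked point are used as in \cite{mpt}, and the triangles \eqref{triangle} are a form of the alternating cycles of dimension theory~\cite{trotter}.

\begin{lem}\label{key}
For each $m\ge0$ there is a finite nonempty set $\mathcal G_m$ of boxes such that every copy $\mathcal G$ of $\mathcal G_m$ has a sweep $\Phi$ with the following property. If $u_1,\dots,u_n$ imitate $\Phi$ on the corners of $\mathcal G$, then at least $m$ indices $k$ \emph{invert} a box $g\in\mathcal G$, in the sense that $u_k(\alpha(g),t)>u_k(\beta(g),t)$ for some $t$.
\end{lem}

\begin{proof}
For $m=0$ take a single box and $\Phi_\lambda\equiv\lambda$. Assume the statement for $m$.

\smallskip\noindent\textit{Step 1: the boxes.} Let $\mathcal B$ be the set of boxes with entries in $\{1,\dots,N\}$, where $N$ is so large that every $(2m+1)$-coloring of $\mathcal B$ has a monochromatic copy of $\mathcal G_m$. For $B=(a,\pi,b;a',\pi',b')\in\mathcal B$, put
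\begin{align*}
p_B&=(a,\pi,b;\ a'+\tfrac12,\pi'+\tfrac12,b'+\tfrac12),\\
q_B&=(a+\tfrac12,\pi+\tfrac12,b+\tfrac12;\ a',\pi',b'),\\
r_B&=(\pi+\tfrac14,\pi+\tfrac12,\pi+\tfrac34;\ \pi'+\tfrac14,\pi'+\tfrac12,\pi'+\tfrac34).
\end{align*}
From \eqref{arrow} we read off
\begin{align}\label{triangle}
r_B\to p_B\to q_B\to r_B.
\end{align}
Neither interval of $r_B$ contains an integer, so also
\begin{align}\label{apart}
p_C\not\to r_B\quad\text{and}\quad r_B\not\to q_C\qquad\text{for all }B,C\in\mathcal B.
\end{align}
Let $\mathcal G_{m+1}=\{p_B,q_B,r_B:B\in\mathcal B\}$. Fix a copy $\mathcal G$ of this set and keep the same names for its members. Relations \eqref{triangle} and \eqref{apart} still hold. For each copy $\mathcal C\subset\mathcal B$ of $\mathcal G_m$, the sets
\begin{align*}
P_{\mathcal C}=\{p_B:B\in\mathcal C\}\quad\text{and}\quad Q_{\mathcal C}=\{q_B:B\in\mathcal C\}
\end{align*}
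are copies of $\mathcal G_m$. Fix a sweep for each of these finitely many sets, as given by the induction hypothesis.

\smallskip\noindent\textit{Step 2: the sweep.} We first define $\Theta^-_\lambda$ for $0\le\lambda\le1$. For $j\ge0$, on the interval $[1-2^{-j},1-2^{-j-1}]$ use the sweep of one of the $Q_{\mathcal C}$, rescaled so that this is both its index interval and its interval of values. Use each $\mathcal C$ for infinitely many $j$, and put $\Theta_1^-\equiv1$. Define $\Theta^+$ in the same way from the sweeps of the $P_{\mathcal C}$ and the intervals $[2^{-j-1},2^{-j}]$, with $\Theta_0^+\equiv0$.

Both $\Theta^-$ and $\Theta^+$ are sweeps from $0$ to $1$. Indeed, (S1) and (S2) hold because the intervals shrink and only finitely many sweeps are used. Condition (S3) is inherited in the interior of each interval, and at every other index the function is constant.

By \eqref{apart} and Lemma~\ref{cutoff}, there are smooth decreasing functions $\psi_-:\R^4\to[-\frac12,0]$ and $\psi_+:\R^4\to[0,\frac12]$ with $\|\psi_\pm\|<\infty$ such that, for every $B$,
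\begin{align*}
\psi_-(h)&=0\ \text{ if }h\le\beta(q_B),&\psi_-(h)&=-\tfrac12\ \text{ if }h\ge\alpha(r_B),\\
\psi_+(h)&=0\ \text{ if }h\ge\alpha(p_B),&\psi_+(h)&=\tfrac12\ \text{ if }h\le\beta(r_B).
\end{align*}
Let $\theta_\lambda(h)=\lambda+\lambda(1-\lambda)\tanh(h_1+h_2)$, which increases strictly from $0$ to $1$ as $\lambda$ does. For $0\le\lambda\le1$ put
\begin{align*}
\Phi_\lambda&=-1+(1+\psi_-)\,\Theta_\lambda^-,\\
\Phi_{1+\lambda}&=\psi_-+(\psi_+-\psi_-)\,\theta_\lambda,\\
\Phi_{2+\lambda}&=1-(1-\psi_+)(1-\Theta_\lambda^+).
\end{align*}
We check that $\Phi$ is a sweep from $-1$ to $1$. Conditions (S1) and (S2) are immediate. At the indices $0,1,2,3$ the functions are $-1,\psi_-,\psi_+,1$, all of which are decreasing.

Suppose that $\Phi$ stalls at $(\lambda,h)$ with $0<\lambda<1$. Since $1+\psi_-$ is positive, $\Theta^-$ stalls there too. A product of two nonnegative functions that decrease at $h$ also decreases at $h$, so (S3) holds. The case $2<\lambda<3$ is the same with the inequalities for the two factors reversed. If $1<\lambda<2$, a stall forces $\psi_-(h)=\psi_+(h)=0$, and so $\Phi_\lambda(h)=0$. For $h'\le h\le h''$ we then have
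\begin{align*}
\Phi_\lambda(h'')\le\psi_+(h'')=0=\psi_-(h')\le\Phi_\lambda(h'),
\end{align*}
which again gives (S3).

\smallskip\noindent\textit{Step 3: the comparisons at $t=0$.} We have $\Phi_1\le0$, and $\Phi_\lambda>0$ for $\lambda>2$. Hence $V(h)=v_\Phi(h,0)$ always lies in $[1,2]$. By \eqref{triangle}, the function $\psi_+$ vanishes at $\beta(p_B)$ and $\beta(q_B)$, while $\psi_-=0$ and $\psi_+=\frac12$ at $\alpha(q_B)$. Therefore
\begin{align*}
V(\beta(p_B))=V(\beta(q_B))=2,\qquad V(\alpha(q_B))=1.
\end{align*}
At both corners of $r_B$ we have $\Phi_{1+\lambda}=\theta_\lambda-\frac12$. The sum $h_1+h_2$ is zero at $\alpha(r_B)$ and positive at $\beta(r_B)$, so
\begin{align*}
V(\alpha(r_B))=\tfrac32>V(\beta(r_B)).
\end{align*}
Now let $u_1,\dots,u_n$ imitate $\Phi$ on the corners of $\mathcal G$, and abbreviate $u_k(h,0)$ to $u_k(h)$. By \eqref{triangle} and the values of $V$, every $k$ and $B$ satisfy
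\begin{equation}\label{links}
\begin{gathered}
u_k(\alpha(r_B))\le u_k(\beta(p_B)),\qquad u_k(\alpha(p_B))\le u_k(\beta(q_B)),\\
u_k(\alpha(q_B))\le u_k(\beta(r_B)).
\end{gathered}
\end{equation}
For each $B$ there is also an index $k=k(B)$ with $u_k(\alpha(r_B))>u_k(\beta(r_B))$. Say that $k$ \textit{rises} on a box $g$ if $u_k(\alpha(g))<u_k(\beta(g))$. Then $k(B)$ rises on $p_B$ or on $q_B$. Otherwise the inequalities \eqref{links} would combine to give $u_k(\alpha(r_B))\le u_k(\beta(r_B))$.

\smallskip\noindent\textit{Step 4: counting.} Let $K$ be the set of indices that invert a box of $\mathcal G$, and suppose that $|K|\le m$. Each $k(B)$ belongs to $K$. Color $B$ by $(k(B),p)$ if $k(B)$ rises on $p_B$, and by $(k(B),q)$ otherwise. At most $2m$ colors are used. By the choice of $N$, there are a copy $\mathcal C\subset\mathcal B$ of $\mathcal G_m$ and an index $k\in K$ that rises on every box of $P_{\mathcal C}$ or on every box of $Q_{\mathcal C}$.

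Consider the first case. Since $u_k$ is continuous and $P_{\mathcal C}$ is finite, $k$ inverts no box of $P_{\mathcal C}$ at any $t$ near $0$. On the corners of $P_{\mathcal C}$ we have $\psi_+=0$, and hence $\Phi_{2+\lambda}=\Theta^+_\lambda$. So for arbitrarily large $j$, the restrictions of $u_1,\dots,u_n$ to $2^{-j-1}<t<2^{-j}$ imitate a rescaling of the sweep of $P_{\mathcal C}$ on these corners. By the induction hypothesis, at least $m$ indices invert a box of $P_{\mathcal C}$ within this interval. For large $j$ they are all different from $k$, so $|K|\ge m+1$.

The second case is identical, using $\Phi_\lambda=\Theta_\lambda^--1$ on the corners of $Q_{\mathcal C}$ and the intervals $-2^{-j}<t<-2^{-j-1}$. Either way we contradict $|K|\le m$.
\end{proof}

It remains to place all of these sweeps in a single economy. Let $\R^2_{++}$ denote the open positive quadrant.

\begin{thm}\label{main}
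There are strictly increasing, strictly quasiconcave functions $v_1,\dots,v_6$ on $\R^2_{++}$, the first five smooth and the last upper semicontinuous, with the following properties.
\begin{enumerate}[(a)]
\item The order $\prec$ which they define by \eqref{strict} is regular, and its closure $\preceq$ is the preorder which they define by \eqref{weak}.
\item No finite family of continuous functions represents $\prec$ in the sense of \eqref{strict} or $\preceq$ in the sense of \eqref{weak}. This remains true on an open set $Z$ with compact closure in $\R^2_{++}$.
\end{enumerate}
In particular $d(\prec)\le6$ and $d_c(\prec)=\aleph_0$.
\end{thm}

\begin{proof}
We use the coordinates $x=\log(z_1/z_2)$ and $t=\log(z_1z_2)$, and put $Z=\{0<x<1,\ 0<t<1\}$.

\smallskip\noindent\textit{The utilities.} For $m\ge1$ choose disjoint compact intervals $J_m\subset(0,1)$ and smooth curves $\gamma_m:\R\to\R^4$, vanishing outside $J_m$, such that $\gamma_m(J_m)$ contains the corners of $\mathcal G_m$. If $\delta_m>0$ tends to zero fast enough, then $c=\sum_m\delta_m\gamma_m$ is smooth and its coordinates satisfy $|c_i'|,|c_i''|\le\frac14$. The set $c(J_m)$ contains the corners of the copy $\delta_m\mathcal G_m$. Let $\Phi^m$ be the sweep of this copy given by Lemma~\ref{key}, rescaled to run from $0$ to $1$ with index interval $[0,1]$.

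Choose $0<\epsilon_m<2^{-m}$ with $\epsilon_m\sup_\lambda\|\Phi^m_\lambda\|\le\frac18$. Put
\begin{align*}
\Phi_{2^{-m}+\epsilon_m\lambda}=2^{-m}+\epsilon_m\Phi^m_\lambda\qquad(0\le\lambda\le1),
\end{align*}
and let $\Phi_\lambda\equiv\lambda$ for all other real indices. This family is jointly continuous and nondecreasing in $\lambda$, and it satisfies (S3), $\|\Phi_\lambda\|\le\frac18$ and $|\Phi_\lambda-\lambda|\le1$. By the chain rule, $\varphi_\lambda=\Phi_\lambda\circ c$ satisfies $|\varphi_\lambda'|,|\varphi_\lambda''|\le\frac14$. Define
\begin{align*}
v_i=t+c_i(x)\quad(1\le i\le4),\qquad v_5=t,\qquad v_6=\max\{\lambda:\varphi_\lambda(x)\le t\}.
\end{align*}

Let $U=t-\varphi(x)$, where $|\varphi'|,|\varphi''|\le\frac14$, and regard $U$ as a function of $z$. Then $z_1\partial_1U=1-\varphi'$ and $z_2\partial_2U=1+\varphi'$ are positive, and
\begin{align*}
(z_iz_j\,\partial_i\partial_jU)=\begin{pmatrix}-1+\varphi'-\varphi''&\varphi''\\\varphi''&-1-\varphi'-\varphi''\end{pmatrix}
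\end{align*}
is negative definite. Thus $U$ is strictly increasing and strictly concave. This applies to $v_1,\dots,v_5$ and to each $U_\lambda=t-\varphi_\lambda(x)$. We have $\{v_6\ge\lambda\}=\{U_\lambda\ge0\}$, and continuity in $\lambda$ gives $\{U_\lambda>0\}\subset\{v_6>\lambda\}$. It follows that $v_6$ is upper semicontinuous, strictly increasing and strictly quasiconcave.

\smallskip\noindent\textit{Proof of (a).} Let $\rho=\rho(x,x')=\max\{0,\max_i(c_i(x)-c_i(x'))\}$. The first five utilities are all weakly larger at $(x',t')$ than at $(x,t)$ exactly when $t'\ge t+\rho$. They are all strictly larger exactly when $t'>t+\rho$. We claim that
\begin{align}\label{stall}
\varphi_\lambda(x')\le\varphi_\lambda(x)+\rho\quad\text{if $\Phi$ stalls at $(\lambda,c(x))$ or at $(\lambda,c(x'))$.}
\end{align}
With $e=(1,1,1,1)$ we have $c(x)\le c(x')+\rho e$. By (S3), in the first case $\Phi_\lambda(c(x')+\rho e)\le\varphi_\lambda(x)$, and in the second $\varphi_\lambda(x')\le\Phi_\lambda(c(x)-\rho e)$. Translation by $\rho e$ changes $\Phi_\lambda$ by at most $\rho/2$, so \eqref{stall} follows.

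Now define
\begin{align*}
F(x,t,x')=\max\{t+\rho(x,x'),\ \varphi_\lambda(x')\},\quad\text{where }\varphi_\lambda(x)=t.
\end{align*}
Such a $\lambda$ always exists. If there are several, then $\Phi$ stalls at $(\lambda,c(x))$ for each of them, and \eqref{stall} shows that each gives the value $t+\rho$. So $F$ is well defined. It is also continuous: along a convergent sequence of arguments the chosen indices are bounded, and every limit point of them is a permissible index for the limiting argument.

Take $\lambda=v_6(x,t)$ and $\mu=v_6(x',t')$, so that $\varphi_\lambda(x)=t$ and $\varphi_\mu(x')=t'$. Since $\mu\ge\lambda$ is equivalent to $\varphi_\lambda(x')\le t'$, all six utilities are weakly larger at $(x',t')$ exactly when $t'\ge F(x,t,x')$. If $t'>F(x,t,x')$, all six are strictly larger. Conversely, suppose all six are strictly larger. Then $t'>t+\rho$ and $\mu>\lambda$, so $t'\ge\varphi_\lambda(x')$. Equality here would be a stall at $(\lambda,c(x'))$, and \eqref{stall} would give $t'\le t+\rho$. Hence $t'>F(x,t,x')$.

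Thus $\prec$ is the open set $\{t'>F\}$, and its closure $\{t'\ge F\}$ is the weak Pareto order of $v_1,\dots,v_6$. This gives (R1) and (R3), and monotonicity gives (R2).

\smallskip\noindent\textit{Proof of (b).} The restriction of $\prec$ to $Z$ is regular, so a continuous family satisfying \eqref{strict} on $Z$ also satisfies \eqref{weak} there. Suppose then that continuous functions $u_1,\dots,u_n$ satisfy \eqref{weak} on $Z$, and take $m>n$. For each corner $h$ of $\delta_m\mathcal G_m$, choose $x_h\in J_m$ with $c(x_h)=h$. If $h\le h'$, then $\rho(x_h,x_{h'})=0$, so
\begin{align*}
(x_h,t)\preceq(x_{h'},t)\quad\iff\quad v_6(x_h,t)\le v_6(x_{h'},t).
\end{align*}
Hence the functions $(h,s)\mapsto u_k(x_h,2^{-m}+\epsilon_ms)$, for $0<s<1$, imitate $\Phi^m$ on these corners. Lemma~\ref{key} gives $n\ge m$, a contradiction.

Finally, $d_c(\prec)\le\aleph_0$ by Theorem~\ref{countable}.
\end{proof}

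\section{Consequences of the main theorem}

A closed partial order can lack a finite continuous representation \eqref{weak} simply because its domain is too large. For instance, equality on the Hilbert cube is an intersection of two linear orders, but the cube has no continuous injection into any $\R^n$. Theorem~\ref{main} shows that there is a further obstruction, which is present on a planar domain and is not removed by monotonicity, convexity or openness of the strict order. Restricting to the closure of $Z$ puts it in the compact setting of \cite{no}.

\begin{cor}
On a compact square there is an open order of dimension at most six which embeds continuously in $\R^{\mathbb N}$ but not in $\R^n$ for any finite $n$.
\end{cor}

The obstruction also applies to the Pareto embeddings of \cite{carr,knoblauch}. There, $y$ improves on $x$ when every utility is weakly larger at $y$ and at least one is strictly larger.

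\begin{cor}
The Pareto improvement relation of the six agents in Theorem~\ref{main} is not the Pareto improvement relation of any finite family of continuous functions.
\end{cor}

\begin{proof}
Let $\mathcal V$ be such a family. Its members are nondecreasing along $\prec$, hence along $\preceq$ by continuity. Conversely, if $v(x)\le v(y)$ for all $v\in\mathcal V$, then every $y'\succ y$ improves on $x$. Thus $x\preceq y'$, and in the limit $x\preceq y$. So $\mathcal V$ satisfies \eqref{weak}, contrary to Theorem~\ref{main}.
\end{proof}

One might look for a simpler example in Luce's semiorder~\cite{luce}. It has dimension at most three~\cite{rabinovitch,ok26}, and \cite[Theorem 2]{carr} states that it has no countable continuous embedding. In fact it has a finite one.

\begin{ex}
On $\R$, let $x\prec y$ mean $y>x+1$. Let $w$ be the piecewise linear function through $(0,0)$, $(\frac23,\frac23)$, $(1,0)$ and $(2,1)$, extended by $w(x+2)=w(x)+1$. Considering $x$ in each of the three linear pieces shows that $w(x)<w(y)$ whenever $y>x+1$. For $0\le s\le1$, the inequality $w(x+s)\le w(x)$ holds for $\frac23(1-s)\le x\le1-\frac s3$. For $s<0$ it holds for $0\le x\le\frac23$. Each of these intervals has length at least $\frac13$, and the inequality has period $2$ in $x$. Hence the six functions $w(x+j/3)$, $0\le j\le5$, form a continuous embedding.
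\end{ex}

\section{The question of three utilities}

We finish by showing that Theorem~\ref{two} is sharp.

\begin{thm}\label{three}
There is a regular order on $\R^2$ with $d=3$ and $d_c=4$. After a linear change of coordinates, any increase in the bundle is a strict improvement.
\end{thm}

\begin{proof}
Let $O_+$ and $O_-$ be the open positive and negative quadrants of the $(x,y)$-plane. Put $\kappa(y)=\max\{1-y,\frac34\}$ and
\begin{align*}
g(x,y)=\begin{cases}\min\{x\kappa(y),\,y\}&\text{on }O_+,\\\min\{x,y\}&\text{elsewhere,}\end{cases}\qquad g^*(x,y)=-g(-y,-x).
\end{align*}
Let $\prec$ be defined by the four continuous functions $x,y,g,g^*$, so that (R1) and (R3) hold. The map $(x,y)\mapsto(-y,-x)$ reverses $\prec$.

All four functions increase strictly in the directions $(2,1)$ and $(1,2)$. By symmetry, the only case to check is that of $g$ on the part of $O_+$ where $x\kappa(y)\le y\le\frac14$. There $x\le\frac13$, so the one-sided derivatives of $x\kappa(y)$ in these directions are at least $\frac34-\frac23>0$. This proves (R2), and also monotonicity in the basis $(2,1),(1,2)$.

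Define $v=1+g$ on $O_+$, $v=-1+g^*$ on $O_-$, and $v=\tanh(x+y)$ elsewhere. Suppose that $z'$ exceeds $z$ strictly in both $x$ and $y$. If both points lie in $O_+$, then $g^*=\max\{x,y\}$ is larger at $z'$, and $v$ compares the points as $g$ does. If both lie in $O_-$, the symmetric statement holds. Otherwise $z\notin O_+$ and $z'\notin O_-$, and $g$, $g^*$ and $v$ are all larger at $z'$. Hence $x,y,v$ embed $\prec$, and $d\le3$.

Now let $\mathcal V$ be a finite continuous embedding. For $0<\delta<\frac1{120}$, consider
\begin{align*}
a_1=(10\delta,7\delta),\quad b_1=(10\delta,\tfrac1{10}),\quad a_2=(9\delta,10\delta),\quad b_2=(11\delta,1).
\end{align*}
The values of $g$ at these points are $7\delta$, $9\delta$, $9\delta(1-10\delta)$ and $\frac{33}4\delta$. Therefore $a_1\prec b_2$ and $a_2\prec b_1$, while $a_1\not\prec b_1$ and $a_2\not\prec b_2$. Choose $u_1,u_2\in\mathcal V$ with $u_i(b_i)\le u_i(a_i)$. These are distinct, since a single function $u$ would satisfy
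\begin{align*}
u(a_1)<u(b_2)\le u(a_2)<u(b_1)\le u(a_1).
\end{align*}
The same pair occurs along a sequence $\delta\to0$. By continuity, two members $u$ of $\mathcal V$ each satisfy $u(0,s)\le u(0,0)$ for some $s>0$. By symmetry, two members each satisfy $u(0,0)\le u(-s',0)$ for some $s'>0$. No member is of both kinds, because $(-s',0)\prec(0,s)$. Thus $|\mathcal V|\ge4$ and $d_c=4$. Theorem~\ref{two} now excludes $d\le2$.
\end{proof}

For regular orders on the plane, then, the equality $d_c=d$ holds through dimension two and first fails in dimension three, and $d_c$ can be infinite by dimension six. We do not know whether it can be infinite in dimension three, four or five.

\end{document}
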